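# A short proof of strong convergence for the split common null point problem in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Suantai, Srisap, Naprang, Mamat, Yundon and Cholamjiak on the strong convergence of a viscosity scheme for a solvable split common null point problem, posed between a Hilbert space and a uniformly convex and smooth Banach space. The proof examines only the steps at which the squared error fails to decrease by more than a small multiple of the viscosity weight. It needs no division into cases, no preliminary bound on the whole sequence, and no convergence lemma for recursive inequalities. The conditions on the resolvent parameters are unchanged. For the weights $\alpha_n,\beta_n,\gamma_n$ of the convex combination, we need only $\sum\alpha_n=\infty$ and $\alpha_n/\gamma_n\to0$.

**2020 MSC:** 47H05; 47H10; 47J25.

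**Keywords:** split common null point problem; viscosity approximation; metric resolvent; strong convergence.

## 1. Introduction

Consider a real Hilbert space $H$, a real Banach space $F$, a bounded linear operator $T:H\to F$, and maximal monotone operators $A:H\to2^H$ and $B:F\to2^{F^*}$. The split common null point problem asks for an element of

$$S=A^{-1}0\cap T^{-1}(B^{-1}0).\tag{1.1}$$

Byrne, Censor, Gibali and Reich [5] studied it for two Hilbert spaces. When $A$ and $B$ are normal cones, it becomes the split feasibility problem of Censor and Elfving [6], for which Byrne [4] designed the CQ algorithm.

In 1967, Halpern [8] obtained a strongly convergent fixed point iteration by averaging each step with a fixed anchor. In 2000, Moudafi [12] replaced the anchor by the value of a contraction. In 2016, Alofi, Alsulami and Takahashi [1] applied Halpern's idea to (1.1) with $F$ uniformly convex and smooth. In 2017, Suantai et al. proved the following viscosity version. The notation is recalled in Section 2.

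**Theorem 1.1** ([14, Theorem 3.1]). *Assume that $F$ is uniformly convex and smooth, $T\ne0$ and $S\neq\varnothing$. Write $J_\lambda$ for the resolvent of $A$, $Q_\mu$ for the metric resolvent of $B$, and $J_F$ for the duality mapping of $F$. Given a contraction $f:H\to H$ and $x_1\in H$, define*

$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nJ_{\lambda_n}\big(x_n-\lambda_nT^*J_F(Tx_n-Q_{\mu_n}Tx_n)\big),\tag{1.2}$$

*where $\alpha_n,\beta_n,\gamma_n\in(0,1)$ and $\alpha_n+\beta_n+\gamma_n=1$. Assume that, for some constants $a,b,c,d,k$,*

$$0<a\le\lambda_n\|T\|^2\le b<2,\qquad \mu_n\ge k>0,\tag{1.3}$$

$$0<c\le\gamma_n\le d<1,\qquad\alpha_n\to0,\qquad\sum_{n=1}^\infty\alpha_n=\infty.\tag{1.4}$$

*Then $\{x_n\}$ converges in norm to the unique $z\in S$ with $z=P_Sf(z)$.*

We have corrected two slips in the printed statement. The identity $\alpha_n+\beta_n+\gamma_n=1$ is omitted there, although the proof uses it and the conclusion can fail without it (Example 4.1). Also, $\|T\|^2$ is misprinted as $\|T^2\|$.

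The proof in [14] first shows by induction that $\{x_n\}$ is bounded. It then has two cases, according to whether $\|x_n-z\|$ is eventually nonincreasing. The first is settled by Xu's lemma on recursive inequalities [16], and the second by Maingé's subsequence lemma [11]. Each case needs a passage to a weak limit.

Shorter presentations of such arguments are known. One can quote the sequence lemmas of Saejung and Yotkaew [13] or He and Yang [9], or a general theorem on quasinonexpansive mappings such as that of Aoyama and Kohsaka [2]. The arguments of Xu and Maingé are then carried out inside the quoted result. Another known device puts the residual, divided by $\alpha_n$, into the error term of Xu's lemma. This avoids Maingé's lemma, but keeps Xu's lemma and the boundedness step. Recently, for a Halpern gradient method, Colao and Foglia [7, Section 3] used a quantity close to the one in (3.6) below, under a condition analogous to $\alpha_n/\gamma_n\to0$. Their proof also has a boundedness step and two cases.

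Our proof rests on one change to Maingé's idea. He selects the indices at which a sequence increases. For $s_n=\|x_n-z\|^2$, we select those at which

$$s_n\le s_{n+1}+\varepsilon\alpha_n .$$

Since $\sum\alpha_n=\infty$, there are always infinitely many such indices, so no second case arises. At these indices a single inequality bounds the iterates, forces the residuals to vanish, and bounds the limiting error by a multiple of $\varepsilon$. Xu's lemma and the boundedness induction become unnecessary. The norm estimates we use are of a standard kind, and our contribution is this way of concluding from them.

## 2. Preliminaries and lemmas

We write $\to$ for norm convergence and $\rightharpoonup$ for weak convergence. The symbol $\langle\cdot,\cdot\rangle$ denotes both the inner product and the duality pairing. We identify $H^*$ with $H$, so that $T^*$ maps $F^*$ into $H$. The metric projection onto a nonempty closed convex set $C\subset H$ is nonexpansive and satisfies

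$$\langle x-P_Cx,\,p-P_Cx\rangle\le0\qquad(x\in H,\ p\in C).\tag{2.1}$$

For a real Banach space $E$, an operator $M:E\to2^{E^*}$ is *monotone* if $\langle x-y,x^*-y^*\rangle\ge0$ whenever $x^*\in Mx$ and $y^*\in My$. It is *maximal monotone* if, in addition, it has no proper monotone extension.

Suppose that $F$ is uniformly convex and smooth. For $y\in F$, $J_Fy$ is the unique functional with

$$\langle y,J_Fy\rangle=\|y\|^2=\|J_Fy\|^2.\tag{2.2}$$

For $\lambda,\mu>0$, $x\in H$ and $y\in F$, the points $J_\lambda x$ and $Q_\mu y$ are defined by

$$x-J_\lambda x\in\lambda A(J_\lambda x),\qquad J_F(y-Q_\mu y)\in\mu B(Q_\mu y).\tag{2.3}$$

That these inclusions have unique solutions is classical, and is already needed to write down (1.2). For this background see [3, 15].

The first lemma is standard.

**Lemma 2.1.** *If $M:E\to2^{E^*}$ is maximal monotone, then $M^{-1}0$ is closed and convex. Moreover, if $p_i\rightharpoonup p$, $p_i^*\in Mp_i$ and $p_i^*\to0$, then $0\in Mp$.*

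*Proof.* By maximal monotonicity, $0\in Mp$ if and only if $\langle y-p,y^*\rangle\ge0$ for all $(y,y^*)$ in the graph of $M$. These inequalities define a closed convex set. In the second assertion they hold because $0\le\langle y-p_i,y^*-p_i^*\rangle\to\langle y-p,y^*\rangle$. ∎

The second lemma is Maingé's last-index argument [11] with a tolerance added. It is also a discrete relative of the fluctuation lemma for differential equations [10].

**Lemma 2.2.** *Let $s_n\ge0$ and $\delta_n\ge0$, with $\sum\delta_n=\infty$. Then the set $N=\{n:s_n\le s_{n+1}+\delta_n\}$ is infinite and, in $[0,\infty]$,*

$$\limsup_{m\to\infty}s_m\le\limsup_{n\to\infty,\ n\in N}s_{n+1}.$$

*Proof.* For $n\notin N$ we have $s_{n+1}<s_n-\delta_n$, so a finite $N$ would give $s_n\to-\infty$. For $m>\min N$, let $n$ be the largest element of $N$ smaller than $m$. Then $s_m\le s_{n+1}$, since no index strictly between $n$ and $m$ lies in $N$, and $n\to\infty$ as $m\to\infty$. ∎

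## 3. Main results

Condition (1.4) implies condition (3.1) below, so the following theorem contains Theorem 1.1.

**Theorem 3.1.** *Let $T\neq0$ be a bounded linear operator from a real Hilbert space $H$ into a real uniformly convex and smooth Banach space $F$. Let $A:H\to2^H$ and $B:F\to2^{F^*}$ be maximal monotone, with $S=A^{-1}0\cap T^{-1}(B^{-1}0)\ne\varnothing$. Given a contraction $f:H\to H$ and $x_1\in H$, define $\{x_n\}$ by (1.2). Assume that $\lambda_n,\mu_n$ satisfy (1.3), that $\alpha_n,\gamma_n>0$, $\beta_n\ge0$ and $\alpha_n+\beta_n+\gamma_n=1$, and that*

$$\frac{\alpha_n}{\gamma_n}\to0,\qquad\sum_{n=1}^\infty\alpha_n=\infty.\tag{3.1}$$

*Then $\{x_n\}$ converges in norm to the unique $z\in S$ with $z=P_Sf(z)$.*

*Proof.* By Lemma 2.1, $S$ is closed and convex. Hence $P_Sf$ is a well-defined contraction, and it has a unique fixed point $z$. Let $\rho\in[0,1)$ be a Lipschitz constant of $f$, and set

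$$u=f(z)-z,\qquad s_n=\|x_n-z\|^2,\qquad\kappa=1-\rho^2,\qquad\sigma=a(2-b)/\|T\|^2.$$

We name the points and residuals produced by the two resolvents:

$$\begin{aligned}y_n&=Q_{\mu_n}Tx_n,& w_n&=J_F(Tx_n-y_n),\\ z_n&=J_{\lambda_n}(x_n-\lambda_nT^*w_n),\qquad& v_n&=x_n-\lambda_nT^*w_n-z_n.\end{aligned}$$

By (2.3),

$$v_n/\lambda_n\in Az_n,\qquad w_n/\mu_n\in By_n.\tag{3.2}$$

Since $0\in Az$ and $0\in B(Tz)$, monotonicity and (2.2) give $\langle z_n-z,v_n\rangle\ge0$ and

$$\langle x_n-z,T^*w_n\rangle=\langle Tx_n-y_n,w_n\rangle+\langle y_n-Tz,w_n\rangle\ge\|w_n\|^2.\tag{3.3}$$

Therefore

$$\begin{aligned}\|z_n-z\|^2+\|v_n\|^2&\le\|z_n-z+v_n\|^2=\|x_n-z-\lambda_nT^*w_n\|^2\\&\le s_n-\lambda_n(2-\lambda_n\|T\|^2)\|w_n\|^2\le s_n-\sigma\|w_n\|^2.\end{aligned}\tag{3.4}$$

That is, $\|z_n-z\|^2\le s_n-r_n$, where $r_n=\|v_n\|^2+\sigma\|w_n\|^2$. By (1.2) and the convexity of $\|\cdot\|^2$,

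$$\begin{aligned}s_{n+1}-2\alpha_n\langle u,x_{n+1}-z\rangle&\le\|x_{n+1}-z-\alpha_nu\|^2\\&=\|\alpha_n(f(x_n)-f(z))+\beta_n(x_n-z)+\gamma_n(z_n-z)\|^2\\&\le\alpha_n\rho^2s_n+\beta_ns_n+\gamma_n(s_n-r_n)\\&=(1-\kappa\alpha_n)s_n-\gamma_nr_n.\end{aligned}\tag{3.5}$$

Fix $\varepsilon>0$. The set $N=\{n:s_n\le s_{n+1}+\varepsilon\alpha_n\}$ is infinite by Lemma 2.2. For $n\in N$ we have $(1-\kappa\alpha_n)s_n\le(1-\kappa\alpha_n)s_{n+1}+\varepsilon\alpha_n$. Inserting this in (3.5) and dividing by $\alpha_n$ yields

$$\kappa s_{n+1}+\frac{\gamma_n}{\alpha_n}\,r_n\le\varepsilon+2\langle u,x_{n+1}-z\rangle\qquad(n\in N).\tag{3.6}$$

From now on, $n$ runs through $N$ only. By (3.6), $\kappa s_{n+1}\le\varepsilon+2\|u\|\sqrt{s_{n+1}}$. Hence $s_{n+1}$ is bounded, and so is $s_n\le s_{n+1}+\varepsilon$. The right side of (3.6) is therefore bounded, and $\gamma_n/\alpha_n\to\infty$ forces $r_n\to0$. Thus $v_n\to0$ and $w_n\to0$. Since $\lambda_n$, $x_n$ and $f(x_n)$ are bounded and $\alpha_n\le\alpha_n/\gamma_n\to0$, we get

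$$\begin{gathered}\|Tx_n-y_n\|=\|w_n\|\to0,\qquad x_n-z_n=v_n+\lambda_nT^*w_n\to0,\\x_{n+1}-x_n=\alpha_n(f(x_n)-x_n)+\gamma_n(z_n-x_n)\to0.\end{gathered}\tag{3.7}$$

Let $L=\limsup_{n\in N}s_{n+1}$. Choose $n_1<n_2<\cdots$ in $N$ such that $s_{n_i+1}\to L$ and $x_{n_i}\rightharpoonup p$ for some $p\in H$. By (3.7), $z_{n_i}\rightharpoonup p$, $y_{n_i}\rightharpoonup Tp$ and $x_{n_i+1}\rightharpoonup p$. As $\lambda_n$ and $\mu_n$ are bounded away from zero, (3.2) and Lemma 2.1 show that $p\in S$. Then $\langle u,p-z\rangle\le0$ by (2.1). Dropping the nonnegative second term in (3.6), passing to the limit along $\{n_i\}$ and using Lemma 2.2, we obtain

$$\kappa\limsup_{m\to\infty}s_m\le\kappa L\le\varepsilon+2\langle u,p-z\rangle\le\varepsilon,$$

where $m$ runs through all positive integers. Since $\varepsilon>0$ was arbitrary, $x_m\to z$. ∎

**Remark 3.2.** Theorem 3.1 needs neither of the bounds $c\le\gamma_n\le d$ in (1.4). For instance, with $\alpha_n=1/(n+3)$ it allows both $\gamma_n=1-\alpha_n$ and $\gamma_n=\sqrt{\alpha_n}$.

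## 4. Examples

We close with two examples concerning the hypotheses on the weights. In both, $H=F=\mathbb R$, $T=I$, $B=0$, $\lambda_n=\mu_n=1$ and $f\equiv1$. Then $Q_{\mu_n}=I$, and (1.2) reads

$$x_{n+1}=\alpha_n+\beta_nx_n+\gamma_nJ_1x_n.$$

**Example 4.1.** The identity $\alpha_n+\beta_n+\gamma_n=1$ cannot be omitted from Theorem 1.1. Take $A=0$, so that $S=\mathbb R$ and $z=1$. Let $\alpha_n=1/(n+1)$ and $\beta_n=\gamma_n=1/4$. Conditions (1.3) and (1.4) hold, but $x_{n+1}=\alpha_n+x_n/2$, which is incompatible with $x_n\to1$.

**Example 4.2.** In Theorem 3.1, the condition $\alpha_n/\gamma_n\to0$ cannot be weakened to $\alpha_n\to0$ with $\alpha_n/\gamma_n$ bounded. Take $A=I$, so that $S=\{0\}$ and $J_1x=x/2$. Let $\alpha_n=1/(n+3)$, $\gamma_n=2\alpha_n$ and $\beta_n=1-3\alpha_n$. Then $x_{n+1}=\alpha_n+(1-2\alpha_n)x_n$. Starting from $x_1=1/2$, we get $x_n=1/2\notin S$ for every $n$.
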